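\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Th}{\mathfrak{Th}}
\newcommand{\E}{\mathbb{E}}
\begin{document}

\title{Block-matching frames attain the minimax rate\\ in image deblurring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Danielyan, Katkovnik and Egiazarian built data-adaptive frames from the BM3D filter and found experimentally that they deblur better than fixed transforms. We prove that such frames improve the rate of convergence. For a blur of order $\beta$, noise level $\sigma$, and cartoon images with $C^2$ edges of unknown sharpness, a multiscale form of their decoupled algorithm has squared error $\sigma^{2/\max\{2+\beta,\,1+2\beta\}}$ up to a logarithmic factor. The bound holds for every iterate and every Nash equilibrium, for hard and soft thresholding, and for arbitrary group weights. It is minimax, up to that factor, for all $\beta\geq1/2$. For $\beta>1/2$ we also prove that thresholding in a fixed, well-conditioned frame, however redundant, cannot improve on the curvelet rate $\sigma^{4/(4\beta+3)}$. Block matching therefore beats curvelet and shearlet thresholding by a power of the noise level, on the image class for which those systems were designed.
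\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} subject of this paper is the accuracy with which an image can be recovered from blurred and noisy data. We use the periodic model
\begin{equation}
z=\mathbf{A}y+\sigma\varepsilon ,\label{model}
\end{equation}
where $y$ is a real function on the torus $\mathbb{R}^2/\mathbb{Z}^2$, $\mathbf{A}$ is convolution with a known real kernel $h$, and $\varepsilon$ is standard Gaussian white noise. An $n\times n$ image with unit noise variance per pixel corresponds to $\sigma=1/n$. The blur has \emph{order} $\beta\geq0$, which means that its Fourier coefficients satisfy
\begin{equation}
C_0^{-1}(1+|k|)^{-\beta}\leq|\hat h(k)|\leq C_0(1+|k|)^{-\beta},\qquad k\in\mathbb{Z}^2 .\label{blur}
\end{equation}
An estimate $\tilde y$ is judged by its risk $\E\|\tilde y-y\|^2$ in the $L^2$ norm as $\sigma\to0$.

The BM3D filter \cite{BM3D} groups similar blocks of an image and thresholds the 3-D spectrum of each group. Danielyan, Katkovnik and Egiazarian \cite{DKE} expressed it through a pair of frames, built once from a pilot estimate, and posed deblurring as a game between blur inversion and denoising. Their algorithm, IDD-BM3D, outperformed methods based on fixed transforms in most of their experiments. We know of no risk bound that accounts for this.

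The available theory suggests the opposite ranking. Its usual test class consists of \emph{cartoons}, images that are smooth away from $C^2$ edges \cite{KT}. On this class curvelet thresholding is nearly minimax in tomography, a problem of order $1/2$ \cite{CD}. In deconvolution, curvelets and shearlets give the exponent $4/(4\beta+3)$ \cite{CD}, \cite{PEH}. By contrast, nonlocal means denoising attains essentially the rate $\sigma$, while the minimax rate is $\sigma^{4/3}$ \cite{MNB}, \cite{ASW}. Adaptive methods have closed this gap in denoising by building in geometry, through oriented neighborhoods \cite{ANLM} or bandlets \cite{DLM}.

We show that the ranking is reversed once $\beta>1/2$. There are three contributions.

First, we bound the error of thresholding in a BM3D-frame. The leading terms depend neither on the frame bounds nor on the group weights.

Second, we prove that decoupled deblurring with multiscale BM3D-frames has risk
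\begin{equation}
O\big(\sigma^{2/\zeta}\ln^{10}(1/\sigma)\big),\qquad \zeta=\max\{2+\beta,\,1+2\beta\},\label{rate}
\end{equation}
and that for $\beta\geq1/2$ no estimator has a better exponent on cartoons of unknown sharpness. The algorithm uses square blocks of a fixed size, such as $4\times4$, matched in Euclidean distance. It fits no edges and uses no directional filters.

Third, we prove that for $\beta>1/2$ every estimator whose mean depends stably on the image is limited to the exponent $4/(4\beta+3)$. This includes thresholding in fixed frames. For $\beta=1$, for example, the two rates are $\sigma^{2/3}$ and $\sigma^{4/7}$.

Several ingredients come from earlier work. The change of regime at $\beta=1/2$ is known for locating a jump in one dimension \cite{Neumann}, \cite{GTZ}. Goldenshluger, Tsybakov and Zeevi \cite{GTZ} obtain the optimal rate there from the zero crossing of a smoothed second derivative. Our pilot, the Laplacian of Gaussian of \cite{MH}, is chosen for the same reason. Convex boundaries under blur are studied in \cite{GZ}. Predicting fine detail from coarse patches is the principle of example-based super-resolution \cite{FJP}, and multiscale use of denoisers such as BM3D appears in \cite{BH}. Our model of softened edges is adapted from \cite{DLM}.

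Section II describes the frames and the image class, and Section III the algorithm. The risk bounds are stated in Section IV and discussed in Section V. All proofs are in the appendices.

\section{BM3D image modeling}

The symbol $|\cdot|$ denotes the Euclidean norm of an array and $\|\cdot\|$ the $L^2$ norm. Functions on the torus are identified with periodic functions on the plane. The block side $b\geq2$ and a sufficiently large constant $C_0$ are fixed. Constants $C,c>0$ depend only on $\beta$, $b$, $C_0$ and the fixed filters of Section III. The noise level is assumed small enough in terms of the same quantities.

\subsection{Analysis and synthesis operations}

We recall the construction of \cite{DKE}. Let $v$ be an array on a periodic square grid, and let $v_x=\mathbf{P}_xv$ be its $b\times b$ block with corner $x$. A \emph{grouping} is a list of groups of distinct blocks which together cover every pixel. Each of our groups has either $K$ blocks, with $K$ a power of two, or one block. Let $m_x$ be the number of groups containing the block at $x$.

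The analysis operator $\mathbf{\Phi}$ applies an orthonormal 2-D transform to the blocks of each group and then the orthonormal Haar transform across the group. The synthesis operator $\mathbf{\Psi}$ inverts these transforms. It then sets each pixel to the weighted mean of its blockwise estimates, using arbitrary positive group weights. As shown in \cite{DKE},
\[
\mathbf{\Psi\Phi}=\mathbf{I},\qquad \mathbf{\Phi}^T\mathbf{\Phi}=\sum\nolimits_x m_x\mathbf{P}_x^T\mathbf{P}_x ,
\]
so the frame is in general far from tight.

We write $\Th_\lambda$ for elementwise hard or soft thresholding. The error bounds use only two properties:
\begin{equation}
\Th_\lambda(t)=0\ \text{ for }|t|<\lambda,\qquad |\Th_\lambda(t)-t|\leq\lambda .\label{th}
\end{equation}

\subsection{Thresholding in a BM3D-frame}

Let $\mathcal S$ be the set of positions that form a group of fewer than $K$ blocks. We call them \emph{unmatched}. If $K=1$, then $\mathcal S$ is empty. The following bound is an analogue of the ideal risk of \cite{DJ}, with the threshold divided by $\sqrt K$.

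\begin{proposition}\label{pr:frame}
Put $\mu=\lambda/\sqrt K$ and let $|v_x|\leq B$ for all $x$. Let $\mathcal E$ be a set of exceptional positions such that $|v_x-v_{x'}|\leq\mu/8$ whenever $x,x'\notin\mathcal E$ share a group. If all entries of $e$ are at most $\lambda/2$ in modulus, then for any weights
\begin{equation}
|\mathbf{\Psi}\Th_\lambda(\mathbf{\Phi}v+e)-v|^2\leq C\Big(\sum_{x\notin\mathcal E}\min\{|v_x|^2,\mu^2\}+\sum_{x\in\mathcal S\setminus\mathcal E}|v_x|^2+B^2\sum_{x\in\mathcal E}m_x\Big),\label{oracle}
\end{equation}
where $C$ depends only on $b$.
\end{proposition}

For the proof see Appendix A.

\subsection{Cartoon images}

The class $\mathcal C$ consists of the functions $f=f_0+f_1\mathbf 1_\Omega$ with the following properties.
\begin{enumerate}
\item The functions $f_0$ and $f_1$ are bounded by $C_0$ and are $C_0$-Lipschitz.
\item The boundary $\Gamma$ of the open set $\Omega$ is a nonempty union of at most $C_0$ closed $C^2$ curves, of total length at most $C_0$.
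\item Each point of $\Gamma$ has two tangent open discs of radius $1/C_0$, one inside $\Omega$ and one outside.
\end{enumerate}
No lower bound on the contrast $f_1$ is assumed.

The larger class $\mathcal C^+$ allows corners and junctions. It consists of those $f$ for which there is a nonempty set $Z$ of at most $C_0$ points such that, for each $x$, $f$ agrees with some member of $\mathcal C$ on the disc of radius $\operatorname{dist}(x,Z)/C_0$ about $x$.

Edges need not be perfectly sharp. Let $\varphi$ be any real kernel with
\[
\int\varphi=1,\quad\int u\,\varphi(u)\,du=0,\quad|\varphi(u)|\leq C_0e^{-\sqrt{|u|}/C_0},\quad\hat\varphi(\xi)=0\ \text{ for }|\xi|\geq1,
\]
and put $\varphi_s=s^{-2}\varphi(\cdot/s)$. The classes $\mathcal Y$ and $\mathcal Y^+$ consist of all $y=\varphi_s*f$ with $s\geq0$ and with $f\in\mathcal C$ or $f\in\mathcal C^+$, respectively. The case $s=0$ means $y=f$. The algorithm knows neither $\varphi$ nor $s$.

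\section{Decoupled multiscale deblurring}

Let $\rho$ be the smallest integer power of $1/4$ with $\rho\geq\sigma^{2/\zeta}$, and put
\[
H=\sqrt\rho,\qquad L=\ln(1/\rho).
\]
The pilot will have resolution $H$ and the reconstruction resolution $\rho$.

\subsection{Subbands and parameters}

Fix a radial function $\vartheta:\mathbb{R}^2\to[0,1]$ of Gevrey class 2, equal to $0$ for $|\xi|\leq1/8$ and to $1$ for $|\xi|\geq1/4$. Define the Meyer-type filters
\[
\chi(\xi)=\cos\big(\tfrac\pi2\vartheta(\xi)\big),\qquad w(\xi)=\chi(\xi)\sin\big(\tfrac\pi2\vartheta(2\xi)\big).
\]
Then $w(\xi)^2=\chi(\xi)^2-\chi(2\xi)^2$, and $w$ is supported in $1/16\leq|\xi|\leq1/4$. Both filters are compactly supported Gevrey functions, so their inverse Fourier transforms are $O(e^{-c\sqrt{|u|}})$ \cite{Rodino}. We write $w(rD)$ for multiplication of the $k$-th Fourier coefficient by $w(rk)$.

The \emph{levels} are $r=H/2,H/4,\dots,\rho$. The subband $\mathbf S_ry$ is the array of samples of $w(rD)y$ on the grid of spacing $r$. By the sampling theorem $r|\mathbf S_ry|=\|w(rD)y\|$. Let $\mathbf S_r^*$ be the adjoint for the inner product $r^2\sum_x$. Telescoping gives
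\[
\chi(HD)^2+\sum\nolimits_r\mathbf S_r^*\mathbf S_r=\chi(\rho D)^2=:\mathbf\Pi .
\]
Since $\mathbf\Pi\leq\mathbf I$, for every function $u$ and arrays $e_r$,
\begin{equation}
\Big\|\chi(HD)u+\sum\nolimits_r\mathbf S_r^*e_r\Big\|^2\leq\|u\|^2+\sum\nolimits_rr^2|e_r|^2 .\label{bessel}
\end{equation}

The noise per pixel, the target accuracy and the threshold at level $r$ are
\[
\sigma_r=\sigma r^{-\beta-1},\qquad\kappa_r=\sqrt{\rho/r},\qquad\lambda_r=L^3\sigma_r .
\]
The group size $K_r$ is the largest power of two not exceeding $\max\{1,\sigma_r^2/\kappa_r^2\}$.

\subsection{Pilot and grouping}

The pilot is a linear band-pass inverse of the blur:
\begin{equation}
p(x)=\sum_{|k|\leq L/H}(2\pi H|k|)^2e^{-2\pi^2H^2|k|^2}\,\frac{\hat z(k)}{\hat h(k)}\,e^{2\pi ik\cdot x}.\label{pilot}
\end{equation}
At level $r$, let $p_x$ denote the blocks of its samples on the grid of spacing $r$. A grouping with $K=K_r$ is \emph{admissible} if
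\begin{enumerate}
\item it is a function of $p$ and has at most $r^{-2}$ groups;
\item $|p_x-p_{x'}|\leq2\sqrt r$ for any two members of a group;
\item no $K_r$ unmatched positions have pilot blocks pairwise within distance $\sqrt r$.
\end{enumerate}

Nearest-neighbor block matching is admissible. Each block in turn serves as the reference and is grouped with its $K_r-1$ nearest neighbors, provided they all lie within $\sqrt r$ of it. Otherwise it forms a group alone.

\emph{Disjoint} matching is also admissible. It applies the same rule to blocks not yet assigned to a group, so that $m_x=1$ for all $x$. Condition 3 holds because the first of $K_r$ mutually close unmatched blocks to be processed would have found enough partners.

\subsection{Algorithm}

Choose an admissible grouping at each level, with positive weights that may depend on the data in any way. Let $\mathbf\Phi_r,\mathbf\Psi_r$ be the resulting operators, and set
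\[
\mathbf\Phi u=\big(\chi(HD)u,\,(\mathbf\Phi_r\mathbf S_ru)_r\big),\qquad
\mathbf\Psi\omega=\chi(HD)\omega^{\rm low}+\sum\nolimits_r\mathbf S_r^*\mathbf\Psi_r\omega^{(r)} .
\]
Then $\mathbf{\Psi\Phi}=\mathbf\Pi$. Let $X$ be the space of real trigonometric polynomials with frequencies $|k|\leq1/(4\rho)$. The subscript $X$ denotes projection onto it. The Nash equilibrium problem of \cite{DKE} becomes
\begin{equation}
\left\{\begin{aligned}
y^*&=\arg\min_{u\in X}\ \tfrac1{2\sigma^2}\|z_X-\mathbf Au\|^2+\tfrac1{2\gamma}\|u-\mathbf\Psi\omega^*\|^2,\\
\omega^*&=\Th(\mathbf\Phi y^*).
\end{aligned}\right.\label{nash}
\end{equation}
Here $\Th$ applies $\Th_{\lambda_r}$ at level $r$ and leaves the low-pass part unchanged. It is the best response for a levelwise $l_0$ or $l_1$ penalty. Starting from $\omega_0=0$, the decoupled iteration is
\begin{equation}
y_{t+1}=\big(\tfrac1{\sigma^2}\mathbf A^T\mathbf A+\tfrac1\gamma\mathbf I\big)^{-1}\big(\tfrac1{\sigma^2}\mathbf A^Tz_X+\tfrac1\gamma\mathbf\Psi\omega_t\big),\qquad
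\omega_{t+1}=\Th(\mathbf\Phi y_{t+1}).\label{idd}
\end{equation}
The reconstruction is the synthesized image $\mathbf\Psi\omega_t$. For the two matching rules above, the grouping and each iteration take a number of operations polynomial in $1/\sigma$.

\section{Accuracy}

\subsection{BM3D-frames}

The pilot contains none of the frequencies of the levels at which grouping takes place. Nevertheless it finds the right groups there.

\begin{proposition}\label{pr:match}
Let $y\in\mathcal Y$. With probability at least $1-\rho^{10}$, the following hold at every level with $K_r>1$, where $v=\mathbf S_ry$.

(a) If $|p_x-p_{x'}|\leq2\sqrt r$, then $|v_x-v_{x'}|\leq CL^2\kappa_r$.

(b) For every admissible grouping, $r^2\sum_{x\in\mathcal S}|v_x|^2\leq CL^2\rho$.
\end{proposition}

Combining this with Proposition \ref{pr:frame} gives the main result.

\begin{theorem}\label{th:upper}
Let $\beta\geq0$, $\gamma\geq L$ and $y\in\mathcal Y$. For any admissible groupings, any positive weights, and hard or soft thresholding, there is a random variable $\Xi$ with
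\[
\E\,\Xi^2\leq C\sigma^{2/\zeta}L^{10}
\]
such that $\|\mathbf\Psi\omega_t-y\|\leq\Xi$ for all $t\geq1$, and $\|\mathbf\Psi\omega^*-y\|\leq\Xi$ for every solution of (\ref{nash}). The same holds for $y\in\mathcal Y^+$ if $m_x\leq L^3$ for all blocks, in particular for disjoint matching. For soft thresholding a solution of (\ref{nash}) exists.
\end{theorem}

Both statements are proved in Appendix B.

\subsection{Arbitrary estimators}

\begin{theorem}\label{th:minimax}
Every estimator $\tilde y$ satisfies
\begin{align*}
\text{(a)}\quad&\sup_{y\in\mathcal C}\E\|\tilde y-y\|^2\geq c\,(\sigma^2/L)^{1/(2+\beta)}&&\text{if }1/2\leq\beta\leq1,\\
\text{(b)}\quad&\sup_{y\in\mathcal Y}\E\|\tilde y-y\|^2\geq c\,\sigma^{2/(1+2\beta)}&&\text{if }\beta\geq1 .
\end{align*}
\end{theorem}

Up to logarithmic factors, the rate (\ref{rate}) is therefore minimax on $\mathcal Y$ and $\mathcal Y^+$ for all $\beta\geq1/2$. For $1/2\leq\beta\leq1$ it is also minimax on the sharp classes $\mathcal C$ and $\mathcal C^+$.

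\subsection{Fixed frames}

Call an estimator \emph{$\Lambda$-stable}, with $\Lambda\geq1$, if its mean $M(y)=\E_y\tilde y$ satisfies $\|M(y)-M(y')\|\leq\Lambda\|y-y'\|$ for all $y,y'\in L^2$.

\begin{theorem}\label{th:fixed}
Let $\beta>1/2$. Every $\Lambda$-stable estimator satisfies
\begin{equation}
\sup_{y\in\mathcal C}\E\|\tilde y-y\|^2\geq c\,\big(\sigma\Lambda^{1-2\beta}\big)^{4/(4\beta+3)} .\label{fixed}
\end{equation}
The bound applies in the following cases. In both, the frame may depend on $\sigma$ and $\mathbf A$ but not on $z$.

(a) Let $\tilde y=\mathbf\Psi_0\Th(\mathbf\Phi_0\mathbf Rz)$, where $\mathbf R$ is a fixed Hilbert--Schmidt regularized inverse with $\|\mathbf{RA}\|\leq1$, and $\mathbf\Phi_0,\mathbf\Psi_0$ are the operators of a frame and a dual frame. For soft thresholding with any fixed thresholds, one can take $\Lambda=\|\mathbf\Psi_0\|\|\mathbf\Phi_0\|$. For hard thresholding with fixed thresholds of at most $\alpha$ standard deviations of each coefficient, one can take $\Lambda=(1+\alpha)\|\mathbf\Psi_0\|\|\mathbf\Phi_0\|$.

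(b) Run (\ref{idd}) with a fixed Parseval frame of $X$, its adjoint, and soft thresholding. The $t$-th reconstruction is $t$-stable for every $\gamma>0$. For $\gamma\geq L$, all reconstructions, including the one at equilibrium, are $2$-stable.
\end{theorem}

Theorems \ref{th:minimax} and \ref{th:fixed} are proved in Appendix C. The inequality $4/(4\beta+3)<2/\zeta$ holds exactly when $\beta>1/2$. In that range BM3D-frames beat every estimator with $\Lambda=\sigma^{-o(1)}$ by a power of $\sigma$. The proof shows that the gap is already present for binary images with sharp edges.

\section{Discussion}

The source of the gain is a transfer of information between scales. When $\beta>1/2$, a small displacement of an edge is easier to detect at low frequencies than at high ones. The pilot has resolution $\sqrt\rho$, yet its zero crossing locates the edge to about $\rho$. Blocks that match in the pilot thus have nearly the same offset from the edge, orientation and contrast. Their fine-scale contents agree, and the group transform recovers this common content even where each copy is far below the noise.

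Most of the $L^2$ energy of the displacement, however, lies at high frequencies. An optimal estimator must turn a small low-frequency change in its input into a much larger high-frequency change in its output. For $1/2<\beta\leq1$, (\ref{fixed}) shows that the amplification must be at least $\rho^{-1/4}$, up to logarithms. In BM3D it comes from the dependence of the frame on the pilot. Other conflicts between accuracy and stability in inverse problems are described in \cite{GAHA}.

The algorithm analyzed here differs from the implementation in \cite{DKE}. It works on subbands, uses a band-pass pilot, searches the whole image, lets the groups grow as $\sigma\to0$, and outputs $\mathbf\Psi\omega_t$. The condition $\gamma\geq L$ makes the inversion weakly regularized, and the first iterate already attains the rate. We do not claim that further iterations improve it or that they converge.

The results are asymptotic, and the logarithmic factor has not been optimized. Condition (\ref{blur}) excludes Gaussian blurs and transfer functions with zeros. We claim no optimality for $\beta<1/2$, nor on the sharp class $\mathcal C$ for $\beta>1$. Theorem \ref{th:fixed} does not cover general convex regularization run to convergence, which need not be stable in our sense.

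\section{Conclusions}

For blurs of order at least $1/2$, frames built by block matching attain the minimax exponent on cartoons of unknown sharpness. For orders above $1/2$, thresholding in fixed, well-conditioned frames does not. The advantage comes from constructing the frame from a pilot estimate, and it requires neither tightness nor a particular choice of weights.

\appendices

\section{}

\subsection*{Proof of Proposition \ref{pr:frame}}

For real $\theta$ and $|e|\leq3\lambda/4$,
\begin{equation}
|\Th_\lambda(\theta+e)-\theta|\leq7\min\{|\theta|,\lambda\}.\label{scalar}
\end{equation}
Indeed, by (\ref{th}) the output is zero if $|\theta|<\lambda/4$, and the error is always at most $7\lambda/4$. The transforms are orthonormal, so an unmatched block $x$ is estimated in its own group with squared error at most $49|v_x|^2$.

Consider a group of $K$ blocks, $l$ of them exceptional. If $l=K$, the total squared error of the group is at most $49B^2l$. Otherwise let $x$ be any nonexceptional member. Write the spectrum of the group as $\theta+\theta'$, where $\theta$ is the spectrum of $K$ copies of $v_x$. Then $\theta$ is supported on the $b^2$ coefficients of the constant Haar vector, and
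\[
|\theta|^2=K|v_x|^2,\qquad|\theta'|\leq\lambda/8+2B\sqrt l .
\]

Suppose $2B\sqrt l\leq\lambda/8$. Apply (\ref{scalar}) to $\theta$ with the perturbation $\theta'+e$. The thresholded spectrum vanishes wherever $\theta$ does. It is therefore the spectrum of $K$ copies of a single block $\tilde v$, and
\[
|\tilde v-v_x|^2\leq49\min\{|v_x|^2,b^2\mu^2\}.
\]
This holds for every nonexceptional member. The error at each exceptional member is at most $9B$.

Suppose $2B\sqrt l>\lambda/8$. Apply (\ref{scalar}) to $\theta+\theta'$ with the perturbation $e$. The total squared error of the group is at most $49(b^2\lambda^2+|\theta'|^2)\leq CB^2l$.

The blockwise estimates thus fall into two families. In the first, an estimate of a block $x\notin\mathcal E$ has squared error at most
\[
E_x=49b^2\min\{|v_x|^2,\mu^2\}+49|v_x|^2\mathbf 1_{\mathcal S}(x),
\]
whichever group it comes from. In the second, the squared errors sum to at most $CB^2\sum_{x\in\mathcal E}m_x$.

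Each output pixel is a convex combination of its blockwise estimates, so its squared error is at most the largest of theirs. This is at most the sum of $E_x$ over the nonexceptional positions covering the pixel, plus the squared errors of the second family at that pixel. Each position covers $b^2$ pixels. Summing over pixels gives (\ref{oracle}).

\section{}

\subsection{Parameters}

For $\rho\leq r\leq H$,
\begin{equation}
\sigma_r\leq\rho^{3/2}r^{-2}.\label{sr}
\end{equation}
Both sides are powers of $r$, so it suffices to check the endpoints. There (\ref{sr}) reads $\sigma^2\leq\rho^{1+2\beta}$ and $\sigma^2\leq\rho^{2+\beta}$, and both hold by the choice of $\rho$. In particular $\sigma_H\leq H$.

At a given level write $\kappa=\kappa_r$, $\eta=r/H$ and $\mu=\lambda_r/\sqrt{K_r}$. Then
\[
\sqrt r=\kappa\eta,\qquad\sqrt H\leq\kappa\leq1,\qquad\mu\leq\sqrt2L^3\kappa .
\]
If $K_r>1$, then $K_r\leq\sigma_r^2/\kappa^2\leq\rho^2/r^3$. Hence $r\leq\rho^{2/3}$, and
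\begin{equation}
K_r\leq\rho^2/r^3,\qquad\eta\leq\min\{\kappa,\rho^{1/6}\},\qquad\mu\geq L^3\kappa .\label{par}
\end{equation}

\subsection{Local form of the subbands and the pilot}

Let $y=\varphi_s*f$ with $f\in\mathcal C$. For a point $x$ choose a nearest point $\pi(x)\in\Gamma$, and let $\nu$ be the inner unit normal there. Write $x=\pi(x)+d\nu$ and $a=f_1(x)$.

\emph{Half-plane approximation.} If $\int F=0$ and $|F(u)|\leq Ce^{-c\sqrt{|u|}}$, then for all $t>0$,
\begin{equation}
\int F(u)f(x+tu)\,du=a\int_{d/t+\nu\cdot u>0}F(u)\,du+O(t).\label{half}
\end{equation}
By summation over dyadic annuli, it suffices to show that for every $R>0$,
\[
\int_{|u|\leq R}\big|f(x+u)-f_0(x)-a\mathbf 1\{d+\nu\cdot u>0\}\big|\,du\leq CR^3 .
\]
Replacing $f_0$ and $f_1$ by their values at $x$ costs $CR^3$. If $R<|d|$, the indicators of $\Omega$ and of the half-plane agree on the disc. If $R\geq|d|$, the disc lies within $2R$ of $\pi(x)$. The two tangent discs then confine the disagreement to the strip $|d+\nu\cdot u|\leq2C_0R^2$, which meets the disc in area $O(R^3)$. This proves (\ref{half}).

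\emph{Subbands.} If $s>16r$, then $v=\mathbf S_ry=0$, and the estimates of $v$ needed below are trivial. Assume $s\leq16r$. The kernel $F_r=\check w*\varphi_{s/r}$ has zero mean and is $O(e^{-c\sqrt{|u|}})$, uniformly in $s/r$. Define
\[
V_j(\nu,t)=\int_{t+\nu\cdot u>0}F_r(j-u)\,du,\qquad j\in\{0,\dots,b-1\}^2 .
\]
Then (\ref{half}) gives
\begin{equation}
v_x=aV(\nu,d/r)+O(r).\label{E0}
\end{equation}
The zero mean implies $V(-\nu,-t)=-V(\nu,t)$ and $|V(\nu,t)|\leq Ce^{-c\sqrt{|t|}}$. Moreover $V$ is $C$-Lipschitz in $(\nu,t)$, because two of these half-planes differ only where $|t+\nu\cdot u|\leq|t-t'|+|\nu-\nu'||u|$.

Choose $T=CL^2$ so that $|V(\nu,t)|\leq\rho$ for $|t|\geq T$. Call $x$ \emph{near} if $|d|\leq Tr$, and \emph{far} otherwise. The $t$-neighborhood of $\Gamma$ has area at most $Ct$. Therefore
\begin{equation}
\#\{\text{near grid points}\}\leq CT/r,\qquad|v_x|\leq Cr\ \text{ for far }x .\label{near}
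\end{equation}

\emph{Pilot.} By (\ref{blur}) and (\ref{pilot}), the Gaussian variables $p(x)$ and $\eta^{-1}[p(x+rj)-p(x)]$ have variance at most $C\sigma_H^2\leq CH^2$. Over all levels and grid points there are $O(\rho^{-2})$ of them. With probability at least $1-\rho^{10}$, all are within $C\sqrt LH$ of their means. Call this event $\mathcal A_1$.

Let $G$ be the standard Gaussian density in the plane and $N=-\Delta G$. Removing the frequency cutoff in (\ref{pilot}) changes these means by $O(\rho)$, and turns $\E p$ into $N_H*y$, where $N_H=H^{-2}N(\cdot/H)$.

Next replace $y$ by $f$. The function $N_H*f$ and its normalized differences have second derivatives $O(H^{-2})$, and $\varphi$ has unit mass and zero first moments. By Taylor's formula the replacement costs $O(s^2/H^2)=O(\eta^2)$.

Finally,
\[
\int_{\tau+\nu\cdot u>0}N(u)\,du=q(\tau):=q_0\tau e^{-\tau^2/2},\qquad q_0=(2\pi)^{-1/2}.
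\]
Apply (\ref{half}) at scale $H$ to the kernels $N$ and $\eta^{-1}[N(\cdot-\eta j)-N]$. In the second case, replace the difference quotient of $q$ by its derivative, at cost $O(\eta)$. Using (\ref{par}), $H\leq\sqrt r$ and $\sqrt LH\leq\kappa$, we obtain on $\mathcal A_1$, at levels with $K_r>1$,
\begin{align}
p(x)&=a\,q(d/H)+O(\sqrt L\,\kappa\eta),\label{E1}\\
\eta^{-1}[p(x+rj)-p(x)]&=a\,q'(d/H)\,\nu\cdot j+O(\kappa).\label{E2}
\end{align}

\subsection{Proof of Proposition \ref{pr:match}}

We work on $\mathcal A_1$.

(a) Let $(a,\nu,d)$ and $(a',\nu',d')$ belong to $x$ and $x'$, and put $\tau=d/H$, $\tau'=d'/H$. The main terms in (\ref{E0}), (\ref{E1}) and (\ref{E2}) are unchanged when all three parameters change sign. We may thus assume $a,a'\geq0$. The hypothesis $|p_x-p_{x'}|\leq2\kappa\eta$, used at $j=(0,0),(1,0),(0,1)$, gives
\begin{align}
|aq(\tau)-a'q(\tau')|&\leq C\sqrt L\,\kappa\eta,\label{M1}\\
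|aq'(\tau)\nu-a'q'(\tau')\nu'|&\leq C\kappa.\label{M2}
\end{align}
If both points are far, the claim follows from (\ref{near}) and $r\leq\kappa$. So let $x$ be near. Then $|\tau|\leq T\eta$. By (\ref{par}), $\eta$ times any fixed power of $L$ tends to zero. Hence $q'(\tau)\geq q_0/2$, and (\ref{M1}) gives
\begin{equation}
a'|q(\tau')|\leq CT\eta\,(a+\kappa).\label{M3}
\end{equation}

\emph{Case $|\tau'|\geq1/2$.} Here $x'$ is far. Considering $|\tau'|\leq2\sqrt L$ and $|\tau'|>2\sqrt L$ separately, we have $|q'(\tau')|\leq C(\sqrt L|q(\tau')|+\rho)$. Now (\ref{M2}) and (\ref{M3}) yield
\[
a\leq C\kappa+C\sqrt L\,T\eta\,(a+\kappa).
\]
Thus $a\leq C\kappa$, and both $v_x$ and $v_{x'}$ are $O(\kappa)$.

\emph{Case $|\tau'|<1/2$.} Here $q'(\tau')\geq c$ and $|q(\tau')|\geq c|\tau'|$. By (\ref{M2}), $a\leq C(a'+\kappa)$ and $a'\leq C(a+\kappa)$. If $\min\{a,a'\}\leq\kappa$, both blocks are again $O(\kappa)$.

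Otherwise $a+\kappa\leq Ca'$, and (\ref{M3}) gives $|\tau'|\leq CT\eta$. Replace $q$ by its linear part in (\ref{M1}) and (\ref{M2}). The errors are $O(T^3\eta^3)=O(\kappa\eta)$ and $O(T^2\eta^2)=O(\kappa)$, respectively. Therefore
\[
|ad/r-a'd'/r|\leq C\sqrt L\,\kappa,\qquad|a\nu-a'\nu'|\leq C\kappa .
\]
The second inequality implies $|a-a'|\leq C\kappa$ and $a|\nu-\nu'|\leq C\kappa$. Since $|d'|/r\leq CT$, the first then implies $a|d-d'|/r\leq CT\kappa$. As $V$ is bounded and Lipschitz, (\ref{E0}) gives $|v_x-v_{x'}|\leq CT\kappa$.

(b) For near $x$ we have $a=f_1(\pi(x))+O(\kappa)$ and $q'(d/H)=q_0+O(\kappa)$. By (\ref{E1}) and (\ref{E2}),
\[
|p(x)|\leq CT\eta,\qquad p(x+rj)=p(x)+q_0\eta\,(f_1\nu)(\pi(x))\cdot j+O(\kappa\eta).
\]
The possible values of $p(x)$ are covered by $CT/\kappa$ intervals of length $\kappa\eta$. The map $f_1\nu$ is Lipschitz in arc length on $\Gamma$, so its range is covered by $C/\kappa$ discs of radius $\kappa$.

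The pilot blocks of near points therefore lie in $CT/\kappa^2$ balls of radius $C\sqrt r$ in $\mathbb{R}^{b^2}$. After enlarging $C$, they lie in $CT/\kappa^2$ sets of diameter $\sqrt r$. By admissibility each set accounts for fewer than $K_r$ unmatched positions. By (\ref{par}), the number of near unmatched positions is at most
\[
CTK_r/\kappa^2\leq CT\rho/r^2 .
\]
Each has $|v_x|\leq C$. The far positions contribute at most $Cr^2\leq C\rho$ to the sum in (b), by (\ref{near}). This proves (b).

\subsection{Proof of Theorem \ref{th:upper}}

\emph{Error at one level.} We claim that on $\mathcal A_1$, for $v=\mathbf S_ry$ and every $e$ with entries bounded by $\lambda_r/2$,
\begin{equation}
r^2|\mathbf\Psi_r\Th_{\lambda_r}(\mathbf\Phi_rv+e)-v|^2\leq CL^9\rho .\label{level}
\end{equation}
Let $y\in\mathcal Y$, and apply Proposition \ref{pr:frame} with $\mathcal E=\emptyset$. Its hypothesis is trivial if $K_r=1$. If $K_r>1$, it follows from Proposition \ref{pr:match}(a) and $\mu\geq L^3\kappa$. By (\ref{near}), the first sum in (\ref{oracle}), multiplied by $r^2$, is at most
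\[
C(Tr\mu^2+r^2)\leq CL^8\rho .
\]
The second sum is bounded by Proposition \ref{pr:match}(b).

\emph{Corners.} Let $f\in\mathcal C^+$ and $0<t<1/2$. Work in dyadic annuli about the points of $Z$. The set $\{\operatorname{dist}(\cdot,Z)\geq t\}$ is covered by $O(\ln(1/t))$ of the discs in the definition of $\mathcal C^+$, centered in this set and shrunk by one half. Hence there are $O(\ln(1/t))$ members of $\mathcal C$ such that, within distance $t/(2C_0)$ of any point of the set, $f$ agrees with one of them.

Take $t=HL^3$ and let $\mathcal E$ consist of the grid points within distance $t$ of $Z$. For $x\notin\mathcal E$, define $(a,\nu,d)$ from the corresponding member of $\mathcal C$. The kernels used above have scale at most $H$, so their mass beyond distance $t/(2C_0)$ is $O(e^{-cL^{3/2}})=O(\rho)$. Thus (\ref{E0}), (\ref{E1}) and (\ref{E2}) remain valid outside $\mathcal E$, with the same function $V$.

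The proof of Proposition \ref{pr:match}(a) uses only these expansions. It therefore applies to all pairs outside $\mathcal E$. The counts of near points and of near unmatched points grow by a factor $O(L)$. Finally,
\[
r^2\sum\nolimits_{x\in\mathcal E}m_x\leq CL^3t^2=CL^9\rho .
\]
This proves (\ref{level}) for $y\in\mathcal Y^+$.

\emph{Truncation.} Members of $\mathcal C$ satisfy $\|f(\cdot+u)-f\|^2\leq C|u|$. For $f\in\mathcal C^+$, the covering above with $t=4C_0|u|$ gives $\|f(\cdot+u)-f\|^2\leq C|u|\ln(2+1/|u|)$. The operator $\mathbf\Pi$ is convolution with a rapidly decaying kernel of unit mass and scale $\rho$. Minkowski's inequality gives
\begin{equation}
\|y-\mathbf\Pi y\|^2\leq C\|f-\mathbf\Pi f\|^2\leq CL\rho .\label{bias}
\end{equation}

\emph{A preliminary bound.} Let $\mathbf Q$ be the multiplier $\sigma^2/(\sigma^2+\gamma|\hat h(k)|^2)$ on $X$. The inversion step sends $u=\mathbf\Psi\omega$ to
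\begin{equation}
\mathcal I(u)=y_X+\mathbf Q(u-y_X)+n,\qquad n=\sigma(\mathbf I-\mathbf Q)\mathbf A^{-1}\varepsilon_X .\label{inv}
\end{equation}
Put $\mathcal T(u)=\mathbf\Psi\Th(\mathbf\Phi\mathcal I(u))$. The reconstructions are the iterates of $\mathcal T$ from zero, and equilibria give fixed points of $\mathcal T$.

By (\ref{sr}), $\sigma r^{-\beta}=r\sigma_r\leq\sqrt\rho$ for $\rho\leq r\leq H$. Hence
\begin{equation}
Q(k)\leq Cr\sigma_r\sqrt\rho/\gamma\quad\text{for }|k|\leq1/r .\label{Q}
\end{equation}
In particular $\|\mathbf Q\|\leq1/2$.

Thresholding changes each coefficient at level $r$ by at most $\lambda_r$. The columns of the Haar matrix have $l_1$ norm at most $4$, so each synthesized pixel changes by at most $4b\lambda_r$. By (\ref{sr}), $\sum_r\lambda_r^2\leq CL^6/\rho$. With (\ref{bessel}) and $\mathbf{\Psi\Phi}=\mathbf\Pi$, this gives
\[
\|\mathcal T(u)-y_X\|\leq\tfrac12\|u-y_X\|+\|n\|+CL^3\rho^{-1/2}.
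\]
Consequently zero, all iterates and all fixed points lie in a ball
\begin{equation}
\|u-y_X\|\leq2\|n\|+CL^3\rho^{-1/2}\label{ball}
\end{equation}
which $\mathcal T$ maps into itself. For soft thresholding $\mathcal T$ is continuous, and Brouwer's theorem gives an equilibrium.

\emph{Noise in the adaptive frames.} A pixel belongs to at most $b^2$ blocks of a group, so the rows of $\mathbf\Phi_r$ have norm at most $b$. The covariance of $\mathbf S_rn$ is at most $C\sigma_r^2\mathbf I$.

If $K_r>1$, then $\mathbf S_rn$ involves only frequencies $|k|\geq\rho^{-2/3}/16>L/H$. It is thus independent of the pilot, and hence of $\mathbf\Phi_r$. If $K_r=1$, the rows of $\mathbf\Phi_r$ come from a deterministic set of $b^2r^{-2}$ vectors. There are $O(\rho^{-3})$ coefficients to control in all. Also $\E\|n\|^2\leq C\sigma_\rho^2\leq C/\rho$. Gaussian tail bounds now give an event $\mathcal A_2$, of probability at least $1-\rho^{10}$, on which $\|n\|\leq L\rho^{-1/2}$ and all entries of $\mathbf\Phi_r\mathbf S_rn$ are at most $\lambda_r/4$ in modulus.

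\emph{Conclusion.} Work on $\mathcal A_1\cap\mathcal A_2$ and let $u$ satisfy (\ref{ball}). By (\ref{Q}), each entry of $\mathbf\Phi_r\mathbf S_r\mathbf Q(u-y_X)$ is bounded by
\[
\frac br\cdot\frac{Cr\sigma_r\sqrt\rho}{\gamma}\cdot CL^3\rho^{-1/2}\leq\frac{C\lambda_r}{\gamma}\leq\frac{\lambda_r}4 .
\]
So $\mathbf\Phi_r\mathbf S_r\mathcal I(u)$ differs from $\mathbf\Phi_r\mathbf S_ry$ by at most $\lambda_r/2$ in each entry, and (\ref{level}) applies. Likewise (\ref{Q}) with $r=H$ gives $\|\chi(HD)\mathbf Q(u-y_X)\|\leq CL^3\rho$. There are at most $L$ levels. By (\ref{bessel}), (\ref{level}) and (\ref{bias}),
\[
\|\mathcal T(u)-y\|^2\leq CL^{10}\rho+C\|\chi(HD)n\|^2 .
\]
Every reconstruction in the theorem has the form $\mathcal T(u)$ with $u$ in the ball (\ref{ball}). Let $\Xi^2$ be the right side above on $\mathcal A_1\cap\mathcal A_2$, and note that $\E\|\chi(HD)n\|^2\leq C\sigma_H^2\leq C\rho$.

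On the complementary event put $\Xi=2\|n\|+CL^3\rho^{-1/2}$, which is a valid bound by (\ref{ball}). Since $\E\|n\|^4\leq C\rho^{-2}$, the Cauchy--Schwarz inequality shows that this event contributes $O(L^6\rho^4)$ to $\E\,\Xi^2$. As $\rho\leq4\sigma^{2/\zeta}$, the theorem follows.

\section{}

\subsection{A hypercube of edges}

We use the usual family of boundary perturbations \cite{KT} and a variant of Assouad's argument. We may assume that the maximal risk is finite.

Fix a smooth convex set inside the unit square whose upper boundary contains the segment $[1/4,3/4]\times\{1/2\}$. Divide the segment into $m$ intervals of length $\ell=1/(2m)$, with left endpoints $t_i$. Fix a smooth nonzero function $0\leq\psi\leq1$ supported in $(0,1)$. Let $\delta_i$ be the indicator of
\[
U_i=\{x:\ 0<x_2-1/2<\ell^2\psi((x_1-t_i)/\ell)\}.
\]
For $\theta\in\{0,1\}^m$, let $y_\theta$ be the indicator of the convex set plus $\sum_i\theta_i\delta_i$. The curvatures are uniformly bounded, so $y_\theta\in\mathcal C$ for small $\ell$. We have
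\begin{equation}
\|\delta_i\|^2=c\ell^3,\qquad|\hat\delta_i(k)|\leq\ell^3,\qquad\sum\nolimits_{k_1}|\hat\delta_i(k_1,k_2)|^2\leq\ell^5\ \text{ for each }k_2 .\label{bump}
\end{equation}
The last bound follows from Parseval's identity in $x_1$.

Suppose $\delta_i=\delta_i'+\delta_i''$, where for every $\theta$ with $\theta_i=0$,
\begin{equation}
\|\mathbf A\delta_i''\|\leq\sigma,\qquad\|M(y_\theta+\delta_i)-M(y_\theta+\delta_i'')\|\leq\|\delta_i\|/2 .\label{split}
\end{equation}
We show that then
\begin{equation}
\max\nolimits_\theta\E_{y_\theta}\|\tilde y-y_\theta\|^2\geq c\ell^2 .\label{cube}
\end{equation}

Let $\|\cdot\|_i$ be the norm of $L^2(U_i)$ and $R_i(\theta)=\E_{y_\theta}\|\tilde y-y_\theta\|_i^2$. The likelihood ratio of $y_\theta+\delta_i''$ to $y_\theta$ has second moment $\exp(\|\mathbf A\delta_i''\|^2/\sigma^2)\leq4$. By the Cauchy--Schwarz inequality,
\[
\|M(y_\theta+\delta_i'')-y_\theta\|_i\leq2\sqrt{R_i(\theta)} .
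\]
Let $\theta'$ be $\theta$ with its $i$-th entry changed to one. Then $\|M(y_{\theta'})-y_{\theta'}\|_i\leq\sqrt{R_i(\theta')}$. The triangle inequality and (\ref{split}) give
\begin{equation}
\|\delta_i\|/2\leq2\sqrt{R_i(\theta)}+\sqrt{R_i(\theta')} .\label{pair}
\end{equation}
The average of $R_i$ over the cube is therefore at least $c\ell^3$. The sets $U_i$ are disjoint, so summing over $i$ proves (\ref{cube}).

\subsection{Proof of Theorem \ref{th:minimax}}

(a) Take $\delta_i'=0$. Since $1\leq2\beta\leq2$, (\ref{bump}) gives, for $R\geq1$,
\[
\sum\nolimits_{|k|\leq R}|\hat\delta_i(k)|^2\leq C\ell^4\min\{(R\ell)^2,R\ell\}\leq C\ell^4(R\ell)^{2\beta}.
\]
Each dyadic frequency shell thus contributes at most $C\ell^{4+2\beta}$ to $\|\mathbf A\delta_i\|^2$. The frequencies above $\ell^{-3}$ together contribute at most $C\ell^{6\beta+3}\leq C\ell^{4+2\beta}$. Hence
\[
\|\mathbf A\delta_i\|^2\leq C\ell^{4+2\beta}\ln(1/\ell).
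\]
Condition (\ref{split}) holds with $\ell^2$ a small multiple of $(\sigma^2/L)^{1/(2+\beta)}$, and (\ref{cube}) proves the claim.

(b) Let $f$ be the indicator of the strip $0<x_2<1/2$. Both $f$ and $\chi(sD)f$ belong to $\mathcal Y$. Apart from the mean, the nonzero Fourier coefficients of $f$ have modulus $1/(\pi|k_2|)$, at $k_1=0$ and odd $k_2$. So $\delta=f-\chi(sD)f$ satisfies
\[
\|\delta\|^2\geq cs,\qquad\|\mathbf A\delta\|^2\leq Cs^{1+2\beta}.
\]
Choose $s=c\sigma^{2/(1+2\beta)}$ so that $\|\mathbf A\delta\|\leq\sigma$. The argument for (\ref{pair}), applied to these two images with the full $L^2$ norm, shows that one of them has risk at least $cs$.

\subsection{Proof of Theorem \ref{th:fixed}}

Let $\delta_i'$ be the part of $\delta_i$ with frequencies $1+|k_2|\leq R$. It is zero if $R<1$. By (\ref{bump}) and $\beta>1/2$, for every $R>0$,
\[
\|\delta_i'\|^2\leq2R\ell^5,\qquad\|\mathbf A\delta_i''\|^2\leq C\ell^5\sum_{1+|k_2|>R}(1+|k_2|)^{-2\beta}\leq C\ell^5R^{1-2\beta}.
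\]
Take $R=c\Lambda^{-2}\ell^{-2}$, with $c$ so small that $\Lambda\|\delta_i'\|\leq\|\delta_i\|/2$. Stability gives the second condition in (\ref{split}). The first holds when $C\Lambda^{4\beta-2}\ell^{4\beta+3}\leq\sigma^2$. Choosing the largest such $\ell=1/(2m)$ in (\ref{cube}) proves (\ref{fixed}).

(a) Each coefficient of $\mathbf\Phi_0\mathbf Rz$ is Gaussian. Its mean is the corresponding coefficient of $\mathbf\Phi_0\mathbf{RA}y$, and its standard deviation $s$ does not depend on $y$. It therefore suffices to bound the Lipschitz constant of $t\mapsto\E\,\Th_\lambda(t+s\xi)$, with $\xi$ standard normal.

For soft thresholding this constant is at most one. For hard thresholding, the distributional derivative of $\Th_\lambda$ is $\mathbf 1\{|t|>\lambda\}$ plus masses $\lambda$ at $\pm\lambda$. Its convolution with the Gaussian density is at most $1+2\lambda/(s\sqrt{2\pi})\leq1+\alpha$. If $s=0$, then $\lambda=0$ and the map is the identity.

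(b) Soft thresholding in a Parseval frame is nonexpansive. Change $y$ by $\delta$ while keeping the noise fixed, and let $D_t$ be the norm of the resulting change in the $t$-th reconstruction. By (\ref{inv}),
\[
D_0=0,\qquad D_{t+1}\leq\|\mathbf Q\|D_t+\|\delta\| .
\]
Since $\|\mathbf Q\|\leq1$, we have $D_t\leq t\|\delta\|$. If $\gamma\geq L$, then $\|\mathbf Q\|\leq1/2$ and $D_t\leq2\|\delta\|$. In that case the iteration is a contraction, so the bound passes to its unique fixed point. Taking expectations completes the proof.

\end{document}
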